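\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{plain}\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}\newtheorem{example}[definition]{Example}
\theoremstyle{definition}\newtheorem{remark}[definition]{Remark}

\newcommand{\range}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\treg}{\theta_{\mathrm{reg}}}
\newcommand{\topt}{\theta_{\mathrm{opt}}}

\begin{document}

\title{Exact convergence rates in $\ell^1$-regularization\\ when the basis is rescaled}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
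The source sets of Flemming and Hegland, unlike the range conditions they replace, depend on how the basis is normalized. We show that for an arbitrary linear operator this dependence is described by one non-increasing function. Outside its countably many jumps, this function gives the exact H\"older exponent of $\ell^1$-regularization, and a positive exponent is optimal if and only if the function is constant between the penalty and the smoothness of the solution. Both kinds of non-constancy occur in classical problems. For $a$-fold integration with $L^2$-data there is a jump at the $L^1$-normalized Haar basis, where the exponent is $s/(s+2a-1)$ instead of the optimal $s/(s+a)$. For analytic continuation from a continuum, $\ell^1$-regularization of the Taylor coefficients is optimal only if the continuum is a disc centered at the origin.
\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52, 42C40, 30B40

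\section{Introduction}

We consider ill-posed linear equations $Ax=y$ and their approximate solution by minimizers $\xad$ of
\begin{equation}\label{eq:tikh}
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_\sigma\to\min_{x\in\ell^1_\sigma},\qquad
\|x\|_\sigma:=\sum_{k=1}^\infty w_k^\sigma|x_k|,
\end{equation}
where $1\le p<\infty$, $\alpha>0$, and $\ell^1_\sigma$ is the space of real sequences with $\|x\|_\sigma<\infty$. The weights are fixed and satisfy
$$1\le w_1\le w_2\le\ldots,\qquad w_k\to\infty,\qquad \sup_k w_{k+1}/w_k<\infty .$$
Thus \eqref{eq:tikh} is ordinary $\ell^1$-regularization with respect to the rescaled unit sequences $w_k^{-\sigma}e^{(k)}$. Our only assumption on $A$ is that it maps some space $\ell^1_{\sigma_0}$ boundedly into a Banach space $Y$, and we always take $\sigma>\sigma_0$. Minimizers exist because closed balls of $\ell^1_\sigma$ are compact in $\ell^1_{\sigma_0}$. The data satisfy $\|\yd-A\xdag\|_Y\le\delta$. The solution $\xdag$ need not be sparse, and we describe its decay by $\xdag\in\ell^1_s$ with $s>\sigma$.

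Rates for non-sparse solutions were first proven in \cite{BFH} under the range conditions $e^{(k)}\in\range(A^*)$. Flemming and Hegland \cite{FH} observed that these fail for a bidiagonal operator and for integration in the Haar basis. They introduced source sets, which tolerate a defect $c<1$. A variant of their condition \cite{FHV} holds for all injective and weak$^*$-to-weak continuous operators (see \cite{FG} and the extension in \cite{GH}). All these results are upper bounds involving constants $\gamma_n$ of unspecified growth, and \cite[Section~5]{FG} leaves open whether the defect affects this growth. Optimal rates and converse results are proven in \cite{HM,MH} under two-sided estimates of $\|Ax\|_Y$ by weighted sequence norms. For an $a$-times smoothing operator, those papers use wavelets of smoothness greater than $a$.

Range conditions are invariant under rescaling of the basis, but the defect of a source set is not. This suggests the question of the present article: \emph{how does the convergence rate depend on the normalization $\sigma$?} We show that there is a monotone degree of ill-posedness $b(\sigma)$. For all but countably many $\sigma$ it determines the exact H\"older exponent of \eqref{eq:tikh} and decides whether another method can do better (Theorem~\ref{th:main}). No two-sided estimate for $A$ is needed. We then compute $b$ for the Haar example of \cite{FH} with any order of integration, which also answers the question from \cite{FG} (Theorem~\ref{th:haar}), and for analytic continuation (Theorem~\ref{th:ac}).

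Throughout, $P_n$ keeps the first $n$ components of a sequence and $Q_n:=I-P_n$. The symbols $\lesssim$ and $\asymp$ hide positive constants which depend only on the operator, the weights, and fixed parameters such as $\sigma$, $s$, $c$.

\section{Source sets for a rescaled basis}

\begin{definition}
For $c\in[0,\infty)$ let $\gamma_n(\sigma,c)$ be the smallest $\gamma$ such that
\begin{equation}\label{eq:gamma}
\|P_nh\|_\sigma\le c\,\|Q_nh\|_\sigma+\gamma\,\|Ah\|_Y\qquad\text{for all }h\in\ell^1_\sigma,
\end{equation}
with $\gamma_n(\sigma,c):=\infty$ if there is none. Set
$$b(\sigma,c):=\limsup_{n\to\infty}\frac{\log\gamma_n(\sigma,c)}{\log w_n}-\sigma .$$
\end{definition}

The numbers $\gamma_n(\sigma,c)$ are non-decreasing in $n$ and non-increasing in $c$. Taking $h=e^{(n)}$ shows $b(\sigma,c)\in[-\sigma_0,\infty]$, so $\sigma+b(\sigma,c)>0$. Fractions with denominator $\infty$ are read as zero.

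\begin{remark}
For the rescaled basis, the $n$-th source set of \cite[Definition~3.1]{FH} consists of all $(f^{(1)},\ldots,f^{(n)})\in(Y^*)^n$ with
$$[A^*f^{(k)}]_l=w_l^\sigma e^{(k)}_l\quad(l\le n),\qquad
\sum_{k=1}^n\bigl|[A^*f^{(k)}]_l\bigr|\le c\,w_l^\sigma\quad(l>n).$$
Each such tuple yields \eqref{eq:gamma} with $\gamma=\sum_k\|f^{(k)}\|_{Y^*}$, and this is how source sets enter the proof of \cite[Theorem~3.6]{FH}. By the Hahn--Banach theorem, $\gamma_n(\sigma,c)$ is the best constant in the variant \cite[Condition~4]{FG}. In compressed sensing, \eqref{eq:gamma} with $c<1$ is known as the robust null space property \cite[Chapter~4]{FR}. We also need $c\ge1$.
\end{remark}

\begin{definition}[H\"older exponents]
For $s>\sigma$ let
\begin{align*}
E(\delta)&:=\sup\Bigl\{\inf\|\xad-\xdag\|_\sigma:\ \|\xdag\|_s\le1,\ \|\yd-A\xdag\|_Y\le\delta\Bigr\},\\
\omega(\delta)&:=\sup\bigl\{\|h\|_\sigma:\ \|h\|_s\le1,\ \|Ah\|_Y\le\delta\bigr\},
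\end{align*}
where the infimum runs over all $\alpha>0$ and all minimizers of \eqref{eq:tikh}. We denote by $\treg(\sigma,s)$ and $\topt(\sigma,s)$ the suprema of all $\theta\ge0$ with $E(\delta)=\cO(\delta^\theta)$ and $\omega(\delta)=\cO(\delta^\theta)$ as $\delta\to0$, respectively.
\end{definition}

The smallest worst-case error of any reconstruction method on the unit ball of $\ell^1_s$ lies between $\omega(\delta)$ and $2\omega(\delta)$ (cf.\ \cite[Section~3.2]{EHN}), so $\topt$ is the best possible exponent. Testing with multiples of $e^{(1)}$ gives $\topt\le1$. By homogeneity, $\omega(\delta)=\cO(\delta^\theta)$ with $0<\theta<1$ is equivalent to
\begin{equation}\label{eq:interp}
\|h\|_\sigma\lesssim\|Ah\|_Y^\theta\,\|h\|_s^{1-\theta}\qquad\text{for all }h\in\ell^1_s .
\end{equation}

The first inequality in the next proposition is essentially \cite[Theorem~3.6]{FH}. The second adapts the usual argument for the necessity of null space properties.

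\begin{proposition}\label{pr:reg}
For $\sigma<s$ and $0<c<1<c'$ we have
$$\frac{s-\sigma}{s+b(\sigma,c)}\le\treg(\sigma,s)\le\frac{s-\sigma}{s+b(\sigma,c')}.$$
\end{proposition}

\begin{proof}
For the first inequality let $b(\sigma,c)<b'<\infty$, so that $\gamma_n:=\gamma_n(\sigma,c)\lesssim w_n^{\sigma+b'}$. Put $\beta:=\frac{1-c}{1+c}$. For $h=x-\xdag$ the triangle inequality gives
$$\beta\|h\|_\sigma+\|\xdag\|_\sigma-\|x\|_\sigma
\le2\|Q_n\xdag\|_\sigma+(1+\beta)\bigl(\|P_nh\|_\sigma-c\|Q_nh\|_\sigma\bigr).$$
Hence the variational inequality
\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|_\sigma\le\|x\|_\sigma-\|\xdag\|_\sigma+\varphi(\|Ax-A\xdag\|_Y),\qquad x\in\ell^1_\sigma,
\end{equation}
holds with
\begin{equation}\label{eq:phi}
\varphi(t)=2\inf_{n\in\N}\bigl(\|Q_n\xdag\|_\sigma+\gamma_nt\bigr).
\end{equation}
With $d:=\|A\xad-\yd\|_Y$, minimality and convexity yield
$$\alpha\bigl(\|\xad\|_\sigma-\|\xdag\|_\sigma\bigr)\le\tfrac1p(\delta^p-d^p)\le\delta^{p-1}(\delta-d).$$
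For $\alpha=\delta^{p-1}/(2\gamma_n)$ and $\|\xdag\|_s\le1$ we therefore get
$$\beta\|\xad-\xdag\|_\sigma\le2\|Q_n\xdag\|_\sigma+4\gamma_n\delta\lesssim w_n^{\sigma-s}+w_n^{\sigma+b'}\delta .$$
Choosing $w_n\asymp\delta^{-1/(s+b')}$ gives $E(\delta)\lesssim\delta^{(s-\sigma)/(s+b')}$.

For the second inequality let $-\sigma<b'<b(\sigma,c')$. For infinitely many $n$ there is an $h\in\ell^1_\sigma$ with
$$c'\|Q_nh\|_\sigma+w_n^{\sigma+b'}\|Ah\|_Y<\|P_nh\|_\sigma=w_n^{\sigma-s}.$$
Put $\xdag:=P_nh$, $\yd:=-AQ_nh$ and $\delta:=w_n^{-s-b'}$. Then $\|\xdag\|_s\le1$ and $\|\yd-A\xdag\|_Y\le\delta$. Since $-Q_nh$ fits the data exactly, every minimizer for every $\alpha$ satisfies $\|\xad\|_\sigma\le\|Q_nh\|_\sigma\le\|\xdag\|_\sigma/c'$. Thus $E(\delta)\ge(1-1/c')\,\delta^{(s-\sigma)/(s+b')}$ along a sequence $\delta\to0$.
\end{proof}

\begin{remark}
If $\alpha$ satisfies the discrepancy principle $\delta\le d\le\lambda\delta$ with fixed $\lambda\ge1$, then \eqref{eq:vi} gives $\beta\|\xad-\xdag\|_\sigma\le\varphi((1+\lambda)\delta)$. So our upper error bounds also hold for this rule, whereas the lower bounds hold for every parameter choice.
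\end{remark}

\section{Exact rates and their optimality}

Proposition~\ref{pr:reg} leaves a gap between $c<1$ and $c'>1$. We close it by comparing different normalizations, with $\topt$ as the link between them.

\begin{proposition}\label{pr:opt}
For $\sigma<\tau<s$ and arbitrary $c,c'\in(0,\infty)$ we have
\begin{gather}
\frac{s-\sigma}{s+b(\sigma,c)}\le\topt(\sigma,s)\le\frac{s-\sigma}{s+b(s,c')},\label{eq:interlace}\\
\topt(\sigma,s)\le\topt(\sigma,\tau)+\frac{s-\tau}{\tau-\sigma},\label{eq:left}\\
1-\topt(\sigma,s)\le\bigl(1-\topt(\sigma,\tau)\bigr)\bigl(1-\topt(\tau,s)\bigr).\label{eq:chain}
\end{gather}
\end{proposition}

\begin{proof}
From \eqref{eq:gamma} we obtain $\omega(\delta)\le(1+c)w_n^{\sigma-s}+\gamma_n(\sigma,c)\delta$. Choosing $n$ as in the previous proof gives the left half of \eqref{eq:interlace}.

The right half and \eqref{eq:left} are trivial if $\topt(\sigma,s)=0$. Otherwise take $0<\theta<\topt(\sigma,s)$. By \eqref{eq:interp} and Young's inequality,
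$$\|P_nh\|_s\le w_n^{s-\sigma}\|h\|_\sigma
\le\frac{c'}{1+c'}\|h\|_s+C\,w_n^{(s-\sigma)/\theta}\|Ah\|_Y$$
with $C$ independent of $n$ and $h$. Inserting $\|h\|_s=\|P_nh\|_s+\|Q_nh\|_s$ shows $\gamma_n(s,c')\lesssim w_n^{(s-\sigma)/\theta}$. Hence $s+b(s,c')\le(s-\sigma)/\theta$, which completes \eqref{eq:interlace}.

Now let $\|h\|_\tau\le1$ and $\|Ah\|_Y\le\delta\le1$, and choose $w_n\asymp\delta^{-1/(\tau-\sigma)}$. Then $\|Q_nh\|_\sigma\lesssim\delta$, and so $\|AP_nh\|_Y\lesssim\delta$. Moreover, $\|P_nh\|_s\lesssim\delta^{-\eta}$ with $\eta:=\frac{s-\tau}{\tau-\sigma}$. Applying \eqref{eq:interp} to $P_nh$ gives $\|h\|_\sigma\lesssim\delta^{\theta-\eta}$, which proves \eqref{eq:left}.

Finally, \eqref{eq:chain} follows by inserting \eqref{eq:interp} for the pair $(\tau,s)$ into \eqref{eq:interp} for the pair $(\sigma,\tau)$.
\end{proof}

\begin{definition}[profile]
The function $b:(\sigma_0,\infty)\to[-\sigma_0,\infty]$ given by $b(\sigma):=b(\sigma,1)$ is the \emph{profile} of $A$. A normalization $\sigma$ is \emph{regular} if $b$ is continuous at $\sigma$, and \emph{exceptional} otherwise.
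\end{definition}

\begin{theorem}\label{th:main}
The profile has the following properties.
\begin{itemize}
\item[(i)] For $\sigma<s$ and all $c,c'\in(0,\infty)$ we have $b(s,c')\le b(\sigma,c)$. In particular, $b$ is non-increasing and at most countably many $\sigma$ are exceptional.
\item[(ii)] If $\sigma$ is regular, then $b(\sigma,c)=b(\sigma)$ for all $c\in(0,\infty)$, and
$$\treg(\sigma,s)=\frac{s-\sigma}{s+b(\sigma)}\qquad\text{for all }s>\sigma .$$
\item[(iii)] If $\sigma$ is regular and $b(\sigma)<\infty$, then $\treg(\sigma,s)=\topt(\sigma,s)$ if $b$ is constant on $[\sigma,s)$, and $\treg(\sigma,s)<\topt(\sigma,s)$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
Item (i) is contained in \eqref{eq:interlace}. It implies $b(\sigma+)\le b(\sigma,c)\le b(\sigma-)$, so (ii) follows from Proposition~\ref{pr:reg}.

For (iii), estimate $\topt(\sigma,\tau)$ in \eqref{eq:left} by \eqref{eq:interlace} and let $\tau\uparrow s$. For all $\sigma<s$ this yields
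\begin{equation}\label{eq:sandwich}
\frac{s-\sigma}{s+b(\sigma)}\le\topt(\sigma,s)\le\frac{s-\sigma}{s+b(s-)},
\end{equation}
which settles the constant case. If $b(\tau)<b(\sigma)$ for some $\tau\in(\sigma,s)$, then \eqref{eq:chain} and \eqref{eq:sandwich} give
$$1-\topt(\sigma,s)\le\frac{\sigma+b(\sigma)}{\tau+b(\sigma)}\cdot\frac{\tau+b(\tau)}{s+b(\tau)}
<\frac{\sigma+b(\sigma)}{s+b(\sigma)}=1-\treg(\sigma,s),$$
because $t\mapsto\frac{\tau+t}{s+t}$ is strictly increasing for $t>-s$.
\end{proof}

\begin{remark}
At a regular $\sigma$, \eqref{eq:sandwich} and item (ii) show
$$\treg(\sigma,s)=\frac{\kappa\,(s-\sigma)}{1+\kappa\,(s-\sigma)},\qquad
\kappa:=\lim_{\tau\downarrow\sigma}\frac{\topt(\sigma,\tau)}{\tau-\sigma}.$$
So $\ell^1$-regularization is optimal to first order for slowly decaying solutions, and these solutions determine its exponent on all smoother classes.
\end{remark}

Monotonicity is essentially the only restriction on a positive profile. This can be seen with bidiagonal operators similar to \cite[Example~2.6]{FH}.

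\begin{proposition}[bidiagonal operators]\label{pr:bidiag}
Let $w_k=2^k$ and let $g:(0,\infty)\to(0,\infty]$ be non-increasing. There is a bounded, injective, bidiagonal operator $A:\ell^1_0\to Y:=\ell^1_0$ with $g(\sigma+)\le b(\sigma)\le g(\sigma-)$ for all $\sigma>0$. In particular, every countable subset of $(0,\infty)$ is the exceptional set of some operator.
\end{proposition}

\begin{proof}
List the pairs $(\tau,\rho)$ of positive rationals with $\rho<g(\tau)$, each of them infinitely often. To the entries of the list assign mutually disjoint blocks $\{m,\ldots,M-1\}\subset\N$ with $\tau(M-m)=\rho m$. On such a block set
$$[Ax]_k:=2^{-\tau}x_k-x_{k+1}\quad(m\le k<M-1),\qquad[Ax]_{M-1}:=2^{-\tau}x_{M-1}.$$
Outside the blocks set $[Ax]_k:=x_k$. Then $A$ is injective and $\|A\|\le2$. All norms in \eqref{eq:gamma} are additive over the blocks and the remaining indices, and the latter require only $\gamma\ge2^{\sigma n}$. So it suffices to consider $h$ supported in one block. Backward substitution gives
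$$|h_k|\le2^{\tau(N-k)}\bigl(\|Ah\|_Y+|h_N|\bigr)\qquad\text{for all }N>k .$$

Fix $0<\sigma'<\sigma$. We may assume $n\ge m$, since otherwise $P_nh=0$. If $\tau\ge\sigma'$, then $\rho<g(\sigma')$, and $N=M$ yields $\|P_nh\|_\sigma\lesssim2^{(\sigma+\rho)n}\|Ah\|_Y$. If $\tau<\sigma'$, then $N=n+K$ yields
$$\|P_nh\|_\sigma\lesssim2^{\sigma n+\sigma'K}\|Ah\|_Y+2^{-(\sigma-\sigma')K}\|Q_nh\|_\sigma .$$
The hidden constants depend only on $\sigma$ and $\sigma'$. Fixing $K$ large, we obtain $b(\sigma)\le g(\sigma')$.

Conversely, fix a pair $(\tau,\rho)$ with $\tau>\sigma$. On any of its blocks put $h_k:=2^{-\tau(k-m)}$, so that $\|Ah\|_Y=2^{-\rho m}$. For $n=m+K$ with $K$ depending only on $\tau-\sigma$ we have $\|P_nh\|_\sigma-\|Q_nh\|_\sigma\ge2^{\sigma m-1}$. Since $m$ can be arbitrarily large, $b(\sigma)\ge\rho$. This proves $b(\sigma)\ge g(\sigma+)$.

Consequently $b$ and $g$ have the same one-sided limits, and hence the same jumps.
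\end{proof}

\section{An example with a jump: repeated integration and Haar wavelets}

Let $a\in\N$, $1\le q<\infty$, $Y:=L^q(0,1)$, and $(Jf)(t):=\int_0^tf$. With $q'\in(1,\infty]$ the conjugate exponent, put
$$\nu:=a-\frac1{q'}=a-1+\frac1q>0 .$$
For a dyadic interval $I=[k2^{-l},(k+1)2^{-l}]\subseteq[0,1]$ of level $l$, let $u_I$ be $1/|I|$ on the left half of $I$, $-1/|I|$ on the right half, and zero elsewhere. We identify $I$ with the index $1+2^l+k$ and set
$$Ax:=J^a\Bigl(x_1+\sum_Ix_Iu_I\Bigr),\qquad w_1:=1,\qquad w_I:=2^l .$$
Then $w_n\asymp n$. The value $\sigma=0$ corresponds to the $L^1$-normalized Haar basis and $\sigma=\frac12$ to the orthonormal one. The example in \cite[Section~4]{FH} is the case $a=1$, $q=2$, $\sigma=\frac12$.

We work with the Faber--Schauder expansion \cite{Fab} of the first primitive. If $\Lambda_I$ denotes the hat function of height one on $I$, then
$$Ah=J^{a-1}F,\qquad F(t):=h_1t+\frac12\sum_Ih_I\Lambda_I(t).$$
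In particular $\|Ae^{(I)}\|_Y\le|I|^{1/q}$, so $A$ extends boundedly to $\ell^1_{\sigma_0}$ with $\sigma_0=-1/q$. For $h\in\ell^1_0$ the function $F$ is continuous, $F(0)=0$, and
\begin{equation}\label{eq:faber}
h_1=F(1),\qquad h_{[t_0,t_1]}=2F\bigl(\tfrac{t_0+t_1}2\bigr)-F(t_0)-F(t_1).
\end{equation}
Thus $A$ is injective on $\ell^1_0$ and satisfies the assumptions of \cite{FG} there.

\begin{theorem}\label{th:haar}
The profile is $b(\sigma)=\infty$ for $\sigma<0$ and $b(\sigma)=a$ for $\sigma>0$. At the exceptional normalization $\sigma=0$ we have, for $c\in(0,\infty)$ and $n\ge2$,
\begin{equation}\label{eq:three}
\gamma_n(0,c)\asymp\begin{cases}
n^{\nu(1+1/c)},&c<\nu q',\\
n^a(\log n)^{1/q'},&c=\nu q',\\
n^a,&c>\nu q'.
\end{cases}
\end{equation}
Moreover, for all $s>0$,
$$\treg(0,s)=\frac{s}{s+\max\{a,2\nu\}},\qquad\topt(0,s)=\frac{s}{s+a}.$$
\end{theorem}

For $q=2$ we get $\treg(0,s)=s/(s+2a-1)$. The same penalty with smooth wavelets attains $s/(s+a)$ for $a$-times smoothing operators \cite{HM}, so that result does not extend to the Haar basis if $a\ge2$. For $q<2$ the loss occurs already at $a=1$. By Theorem~\ref{th:main} it disappears for every $\sigma>0$.

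The exponents in \eqref{eq:three} depend on the constant in front of the sum in the following local estimate, which has to be exactly one.

\begin{proposition}\label{pr:local}
There is a constant $C=C(a,q)$ such that for all $h\in\ell^1_0$, all $M\in\N$, every dyadic interval $W$ and each endpoint $z$ of $W$,
$$M|F(z)|\le\sum_{I\subseteq W}|h_I|+C\bigl(2^M/|W|\bigr)^\nu\|Ah\|_{L^q(W)} .$$
\end{proposition}

\begin{proof}
We first show that for a dyadic interval $V$ with endpoint $v$,
\begin{equation}\label{eq:crude}
3|F(v)|\le\sum_{I\subseteq V}|h_I|+C|V|^{-\nu}\|Ah\|_{L^q(V)} .
\end{equation}
Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$ and $\int t\psi(t)\,dt=0$. Let $V_k\subseteq V$ be the interval of length $2^{-k}|V|$ with endpoint $v$, and put $\psi_k(t):=\psi(|t-v|/|V_k|)/|V_k|$ on $V_k$. On $V_k$ the function $F-\frac12\sum_{I\subseteq V_k}h_I\Lambda_I$ is affine with value $F(v)$ at $v$. Therefore
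$$|F(v)|\le\Bigl|\int_{V_k}F\psi_k\Bigr|+\|\psi\|_\infty\sum_{I\subseteq V_k}\frac{|I|}{|V_k|}|h_I| .$$
After $a-1$ integrations by parts, H\"older's inequality bounds the integral by a constant times $|V_k|^{-\nu}\|Ah\|_{L^q(V)}$. For each $I$, the ratios $|I|/|V_k|$ with $V_k\supseteq I$ sum to at most $2$. Averaging over $k=0,\ldots,N-1$ with a fixed $N\ge6\|\psi\|_\infty$ gives \eqref{eq:crude}.

Now let $W_k\subseteq W$ be the interval of length $2^{-k}|W|$ with endpoint $z$, and let $W_k'$ be the half of $W_k$ not containing $z$. Formula \eqref{eq:faber} for $W_k$ involves $F(z)$ and the values at the two endpoints of $W_k'$, the latter with factors $2$ and $-1$. So \eqref{eq:crude} for $V=W_k'$ yields
$$|F(z)|\le|h_{W_k}|+\sum_{I\subseteq W_k'}|h_I|+C|W_k'|^{-\nu}\|Ah\|_{L^q(W)} .$$
No component of $h$ appears for two different $k$. Summation over $k=0,\ldots,M-1$ completes the proof.
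\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:haar}]
By monotonicity in $n$, \eqref{eq:three} follows if we show for $n=2^m$ and large $m$ that
$$\gamma_n(0,c)\asymp\Gamma_m:=2^{ma}\,\bigl\|\bigl(2^{i(\nu/c-1/q')}\bigr)_{i=1}^m\bigr\|_{\ell^{q'}} .$$
Here $P_n$ keeps the first component and the levels below $m$. Let $G:=2^{-m}\mathbb Z\cap(0,1)$. Each $z\in G$ is the midpoint of exactly one dyadic interval, whose level we write as $m-i(z)$. For $1\le i\le m$ there are $2^{m-i}$ points with $i(z)=i$. Each of them is an endpoint of exactly $2(i-1)$ dyadic intervals of level below $m$.

\emph{Upper bound.} By \eqref{eq:faber},
$$\|P_nh\|_0\le(m+1)|F(1)|+\sum_{z\in G}2i(z)|F(z)|=\sum_Wi(z_W)|F(z_W)| .$$
In the last sum $W$ runs over the dyadic intervals of level $m+1$, $z_W$ is the endpoint of $W$ in $2^{-m}\mathbb Z$, and $i(1):=m+1$, $i(0):=0$. For $i=i(z_W)\ge1$, Proposition~\ref{pr:local} with $M=\lceil i/c\rceil$ gives
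$$i\,|F(z_W)|\le c\sum_{I\subseteq W}|h_I|+C'\,2^{(m+i/c)\nu}\|Ah\|_{L^q(W)} .$$
Each value $i\in\{1,\ldots,m+1\}$ belongs to $2^{m+1-i}$ intervals $W$. Summing over $W$ and using H\"older's inequality and $\nu+1/q'=a$, we obtain $\gamma_n(0,c)\lesssim\Gamma_m$.

\emph{Lower bound.} Let
$$S(t):=\sum_{j=0}^{a-1}(-1)^j\binom{a-1}{j}\max\{0,1-|t-j|\}.$$
This function is piecewise linear with integer nodes, and $S(0)=1$. It is the derivative of order $a-1$ of the B-spline with knots $-1,0,\ldots,a$. Fix $K_0\in\N$ with $2^{K_0}>2a$. For $z\in G$ and $L\ge m+K_0$ let $h^{z,L}$ be the sequence belonging to $F(t)=S(2^L(t-z))$. Both $F$ and $Ah^{z,L}$ are supported within distance less than $2^{-m-1}$ from $z$, and
$$\|Ah^{z,L}\|_Y\asymp2^{-L\nu}.$$
By \eqref{eq:faber}, each level from $m$ to $L-K_0$ contains exactly two nonzero components of $h^{z,L}$, both equal to $-1$. The components on the next $K_0-1$ levels have absolute sum at most some $K_1=K_1(a)$, and those on all higher levels vanish. Hence
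$$\|Q_nh^{z,L}\|_0\le2(L-m)+K_1 .$$
The components on the levels below $m$ sum to $2-2(i(z)-1)=4-2i(z)$.

Choose $K\in\N$ with $2cK\ge cK_1+5$, and then $i_0\in\N$ with $i_0/c\ge K+K_0$. For numbers $t_z\ge0$ put
$$h:=\sum_{z\in G,\ i(z)\ge i_0}t_z\,h^{z,L_z},\qquad L_z:=m+\lfloor i(z)/c\rfloor-K .$$
Estimating $|h_I|\ge-h_I$ on the levels below $m$, we find
$$\|P_nh\|_0-c\|Q_nh\|_0\ge\sum_zt_z\bigl(2i(z)-4-2c(L_z-m)-cK_1\bigr)\ge\sum_zt_z .$$
Since the supports are disjoint, $\|Ah\|_Y\asymp\|(t_z2^{-L_z\nu})_z\|_{\ell^q}$. The supremum over $(t_z)$ gives $\gamma_n(0,c)\gtrsim\|(2^{L_z\nu})_z\|_{\ell^{q'}}\gtrsim\Gamma_m$ for $m\ge2i_0$. This proves \eqref{eq:three}, and so
$$b(0,c)=\max\{a,\nu(1+1/c)\}.$$

\emph{The profile.} Let $\sigma>0$. Theorem~\ref{th:main}(i) with $c\to\infty$ gives $b(\sigma)\le a$. For the converse take $L=m+K_0$ and $h=\sum_{z\in G}h^{z,L}$. Then $Q_{2^L}h=0$ and $\|Ah\|_Y\asymp2^{m/q-L\nu}\asymp2^{L(1-a)}$. Since $h_I=-1$ for all $I=[z-2^{1-L},z]$ with $z\in G$, we have $\|h\|_\sigma\gtrsim2^{L(1+\sigma)}$. Thus $b(\sigma)\ge a$.

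For $\sigma<0$ consider
\begin{equation}\label{eq:null}
h^{(L)}:=e^{(1)}-\sum_{l=0}^{L-1}e^{(I_l)},\qquad I_l:=[1-2^{-l},1].
\end{equation}
This sequence belongs to $F(t)=\max\{0,1-2^L(1-t)\}$, so $\|Ah^{(L)}\|_Y\le2^{-L\nu}$. As $L\to\infty$ it converges in $\ell^1_\sigma$ to a nonzero element of the null space of $A$. This element violates \eqref{eq:gamma} for all large $n$, and $b(\sigma)=\infty$.

\emph{The exponents.} Since $b(0,c)$ is continuous at $c=1$, Proposition~\ref{pr:reg} yields $\treg(0,s)$. The value of $\topt(0,s)$ follows from \eqref{eq:interlace} with $c\to\infty$ and $c'=1$.
\end{proof}

The limit of \eqref{eq:null} is a Haar null series of the kind known since Faber \cite{Fab}. Its nonzero coefficients have equal size exactly in the normalization $\sigma=0$, where it resembles the relation $\sum_kAe^{(k)}=0$ for the bidiagonal operator of \cite{FH}. For that operator, \cite[Proposition~3.7]{FH} excludes $\beta=1$ in \eqref{eq:vi}. A similar perturbation shows that here each $\beta$ has its own best H\"older exponent, and that the slow rate occurs for one fixed solution.

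\begin{proposition}\label{pr:fixed}
Let $q=2$, $\sigma=0$, $0<s<1$, and let $\xdag$ be the coefficient sequence of $f^\dagger(t)=(1-t)^{s-1}$. Put
$$\theta_\beta:=\frac{s}{s+\frac{2a-1}{1-\beta}},\qquad0\le\beta<1 .$$
\begin{itemize}
\item[(i)] For $\beta\in(0,1)$, inequality \eqref{eq:vi} holds with a function $\varphi(t)=\cO(t^{\theta_\beta})$ as $t\to0$. Every non-decreasing $\varphi$ for which it holds satisfies $\varphi(t)\gtrsim t^{\theta_\beta}$ for small $t$.
\item[(ii)] For each small $\delta$ there are data $\yd$ such that $\|\xad-\xdag\|_0\gtrsim\delta^{\theta_0}$ for all $\alpha$. The function with coefficients $\xad$ then has $L^1$-distance $\gtrsim\delta^{\theta_0}/|\log\delta|$ from $f^\dagger$.
\end{itemize}
\end{proposition}

\begin{proof}
Formula \eqref{eq:faber} with $F(t)=(1-(1-t)^s)/s$ gives $\xdag_1=1/s$ and $\xdag_{I_l}=-\varepsilon_l$, where $\varepsilon_l:=(2^{1-s}-1)2^{-ls}/s$. For the interval $I$ of level $l$ at distance $k2^{-l}>0$ from $1$, a bound for $F''$ gives $|\xdag_I|\lesssim2^{-ls}k^{s-2}$. Hence $\|Q_n\xdag\|_0\lesssim n^{-s}$. For $c=\frac{1-\beta}{1+\beta}$ we have $c<1\le\nu q'$ and $\nu(1+1/c)=\frac{2a-1}{1-\beta}$. So \eqref{eq:phi} and \eqref{eq:three} yield the first claim in (i).

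Now let $\beta\in[0,1)$, $m\in\N$, $L:=\lfloor2m/(1-\beta)\rfloor$ and $x:=\xdag-\varepsilon_mh^{(L)}$. In passing from $\xdag$ to $x$, $m+1$ components decrease in modulus by $\varepsilon_m$, and $L-m$ components increase by at most $\varepsilon_m$. Therefore
$$\beta\|x-\xdag\|_0+\|\xdag\|_0-\|x\|_0\ge\varepsilon_m\bigl(\beta(L+1)+2m+1-L\bigr)\ge\varepsilon_m,$$
while $\|Ax-A\xdag\|_Y\le\delta_m:=\varepsilon_m2^{-L\nu}$. Since $\varepsilon_m\asymp\delta_m^{\theta_\beta}$ and $\delta_{m+1}\asymp\delta_m$, this completes (i).

For (ii) take $\beta=0$, the smallest $m$ with $\delta_m\le\delta$, and $\yd:=Ax$. Every minimizer satisfies $\|\xad\|_0\le\|x\|_0\le\|\xdag\|_0-\varepsilon_m$. For $n=2^{m+K}$ with a large fixed $K$ we have $\|Q_n\xdag\|_0\le\varepsilon_m/2$, and so $\|P_n(\xad-\xdag)\|_0\ge\varepsilon_m/2$. The mean of a function, and also the absolute sum of its coefficients on any one level, are bounded by its $L^1$-norm. The $L^1$-distance is therefore at least $\varepsilon_m/(2(m+K+1))$.
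\end{proof}

Letting $\beta\to0$ in (i), we see that $\theta_0$ is the exact exponent for this solution under worst-case noise. No single variational inequality \eqref{eq:vi} with $\beta>0$ reaches it, not even for $a=1$.

\section{Another example: analytic continuation}

A profile can also decrease continuously, and then a loss occurs at regular normalizations. Let $K$ be a compact connected subset of the open unit disc with more than one point. We assume that $K$ has connected complement and is symmetric about the real axis. Let $Y$ be the space of complex-valued continuous functions on $K$ with the maximum norm, and set
$$(Ax)(z):=\sum_{k=1}^\infty x_kz^{k-1},\qquad w_k:=e^{k-1},\qquad\sigma_0:=\log\max_{z\in K}|z|<0 .$$
For $\sigma=0$, \eqref{eq:tikh} is unweighted $\ell^1$-regularization in the standard orthonormal basis of the Hardy space.

For $R>e^{\sigma_0}$ let $\Phi_R$ map the doubly connected domain $\Omega_R:=\{|z|<R\}\setminus K$ conformally onto an annulus $\{\rho_R<|\zeta|<1\}$, with the outer circles corresponding to each other. By reflection, $\Phi_R$ extends conformally across $|z|=R$. The function $u_R:=\log|\Phi_R|/\log\rho_R$ is the harmonic measure of $K$: it is harmonic in $\Omega_R$, with boundary values $1$ on $\partial K$ and $0$ on $|z|=R$. Put
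$$\kappa(R):=R\min_{|z|=R}|\nabla u_R(z)|>0 .$$

\begin{theorem}\label{th:ac}
Every $\sigma$ is regular, and $\sigma+b(\sigma)=1/\kappa(e^\sigma)$. For $r=e^\sigma<R=e^s$ we have
$$\treg(\sigma,s)=\frac{\kappa(r)\log(R/r)}{1+\kappa(r)\log(R/r)},\qquad
\topt(\sigma,s)=\min_{|z|=r}u_R(z).$$
The two exponents agree if $K$ is a disc centered at the origin. For every other $K$ we have $\treg(\sigma,s)<\topt(\sigma,s)$ for all $\sigma<s$.
\end{theorem}

The formula for $\topt$ is classical in substance. It expresses the sharpness of the two-constants theorem (see \cite{GrH,Tre} for such power laws). We include a proof for our norms, modeled on the construction of Faber polynomials.

\begin{proof}
\emph{The optimal exponent.} Write $\mu(t):=\min_{|z|=t}u_R(z)$. For $h\in\ell^1_s$ the function $H(z)=\sum_kh_kz^{k-1}$ is bounded by $\|h\|_s$ on $|z|\le R$ and by $\|Ah\|_Y\le\|h\|_s$ on $K$. The maximum principle for $\log|H|$ gives $|H|\le\|Ah\|_Y^{u_R}\|h\|_s^{1-u_R}$ in $\Omega_R$. For $r<t<R$, Cauchy's estimates yield
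$$\|h\|_\sigma\lesssim\max_{|z|=t}|H(z)|\le\|Ah\|_Y^{\mu(t)}\|h\|_s^{1-\mu(t)} .$$
Letting $t\downarrow r$ gives $\topt(\sigma,s)\ge\mu(r)$.

Conversely, suppose that \eqref{eq:interp} holds. By the symmetry of $K$, passing to the real or imaginary part of a complex sequence $h$ does not increase $\|Ah\|_Y$. So \eqref{eq:interp} also holds for complex sequences. Choose $\rho$ with $\rho_R<\rho<\min_{r\le|z|\le R}|\Phi_R(z)|$, and let $h^{(N)}$ be the sequence of Taylor coefficients of
$$H_N(z):=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\Phi_R(\zeta)^N}{\zeta-z}\,d\zeta,\qquad|z|<R .$$
Move the contour to the curve $|\Phi_R|=\rho$, which separates $K$ from $|z|=r$. This shows that $H_N=\cO(\rho^N)$ on $K$, and that $H_N-\Phi_R^N$ and its derivative are $\cO(\rho^N)$ on $r\le|z|\le R$. Hence, for large $N$,
$$\|Ah^{(N)}\|_Y\lesssim\rho^N,\qquad
\|h^{(N)}\|_\sigma\ge\max_{|z|=r}|H_N|\gtrsim\rho_R^{\mu(r)N}.$$
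The Cauchy--Schwarz inequality and Parseval's identity give
$$\|h^{(N)}\|_s\lesssim\max_{|z|=R}\bigl(|H_N|+|H_N'|\bigr)\lesssim N .$$
So \eqref{eq:interp} forces $\rho_R^{\mu(r)}\le\rho^\theta$, and $\rho\downarrow\rho_R$ gives $\theta\le\mu(r)$.

\emph{The profile.} Since $u_R$ vanishes on $|z|=R$ and is smooth across this circle, $\mu(r)/\log(R/r)\to\kappa(R)$ as $r\uparrow R$. Dividing \eqref{eq:sandwich} by $s-\sigma$ and letting $\sigma\uparrow s$, we obtain
$$s+b(s-)=1/\kappa(e^s)\qquad\text{for all }s>\sigma_0 .$$
For $R<R'$ the maximum principle gives
$$0\le u_{R'}-u_R\le\max_{|z|=R}u_{R'}\le\frac{\log(R'/R)}{\log R'-\sigma_0}\qquad\text{in }\Omega_R .$$
For $R$ near a given value, the functions $z\mapsto u_R(Rz)$ extend by odd reflection to harmonic functions bounded by one on a fixed annulus around the unit circle. They depend continuously on $R$ at each point, hence locally uniformly together with their gradients. Thus $\kappa$ is continuous, and so is the monotone function $b$. Theorem~\ref{th:main}(ii) now gives the formula for $\treg$.

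\emph{The case of equality.} Suppose $\treg(\sigma,s)=\topt(\sigma,s)$. By Theorem~\ref{th:main}(iii), $b$ equals a constant $b_0$ on $[\sigma,s)$. Then \eqref{eq:sandwich} gives $\mu(e^\tau)=(s-\tau)/(s+b_0)$ for all $\tau\in(\sigma,s)$. So the harmonic function
$$u_R(z)-\frac{s-\log|z|}{s+b_0}$$
is nonnegative on $r<|z|<R$ and has zeros there. It therefore vanishes on this annulus, and hence on the connected set $\Omega_R\setminus\{0\}$. Since $u_R<1$ in $\Omega_R$, the set $K$ contains the disc $|z|\le e^{-b_0}$. Since $u_R$ tends to $1$ at $\partial K$, it contains no other points. Conversely, if $K$ is this disc, then $u_R(z)=(s-\log|z|)/(s+b_0)$ for all $R=e^s$, and both exponents equal $(s-\sigma)/(s+b_0)$.
\end{proof}

\begin{example}
Let $K$ be the disc with diameter $[0,\frac45]$. Then $\Phi_1(z)=\frac{2z-1}{2-z}$ and $\rho_1=\frac12$, so $b(0)=\log8$. For $R=e^s=\frac43$ we have $\Phi_R(z)=\frac{9z-4}{12-3z}$ and $\rho_R=\frac13$. This gives
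$$\treg(0,s)=\frac{\log(4/3)}{\log(32/3)}\approx0.122,\qquad
\topt(0,s)=\frac{\log(15/13)}{\log3}\approx0.130 .$$
\end{example}

If $0$ is an interior point of $K$, Cauchy's estimates show that all range conditions $e^{(k)}\in\range(A^*)$ hold. By Theorem~\ref{th:ac}, even a basis which is smooth in this sense does not guarantee the optimal exponent.

\section{Conclusions}

For a fixed normalization, source sets give only an upper bound for the error of $\ell^1$-regularization. Varying the normalization shows that this bound, taken with the best constants $\gamma_n$, has the exact exponent in all but countably many cases, whatever defect $c\in(0,1)$ is used. It also gives a criterion for optimality. The exceptional cases cannot be ignored, since the $L^1$-normalized Haar basis is one of them.

Our general results concern H\"older exponents on classes defined by a fixed ordering of the basis. They do not resolve logarithmic factors, and they do not treat classes defined by best $n$-term approximation as in \cite{MH}.

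\end{document}
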